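# A Dichotomy for Rule Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule learners need a few good candidates from an exponentially large space. A popular way to obtain them is to sample rules in proportion to an interestingness measure. Efficient samplers are known for some special measures, and hardness results for some others.

We classify all measures of polynomial range that depend on the set of records a rule covers. To each measure we attach a combinatorial parameter $\kappa$, whose main ingredient is a fractional Helly number. A single algorithm, which uses the measure as a black box, samples in time $\exp(O(\kappa^2\log^5N))$ on inputs of size $N$. Conversely, every measure can encode satisfiability instances of length $\kappa^{\Omega(1)}$. Under a weak form of the non-uniform exponential-time hypothesis, a measure can therefore be sampled in quasi-polynomial time if and only if $\kappa$ is polylogarithmic. No symmetry, monotonicity, or closed formula is assumed, and "quasi-polynomial" cannot be replaced by "polynomial."

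## 1 Introduction

Rule sets are valued because a person can read them. Learning one is difficult because the number of rules grows exponentially with the number of features. Many learners therefore optimize over a small candidate set, and their output is only as good as the candidates.

Output-space sampling draws candidates with probability proportional to a measure of interest, without listing the space. However, the available sampler often dictates the measure. The work of Zhang and Gionis [22] on diverse rule sets illustrates this. They score rules by a KL divergence and show that almost-uniform sampling of accurate rules is hard. They observe that this leaves other measures open, and they design a sampler for a surrogate, a product of class-wise counts. This raises a general question.

> *Which interestingness measures can be sampled efficiently?*

We answer it, up to quasi-polynomial time, for every measure of polynomial range that is a function of the cover. The measure may involve labels, numerical targets, thresholds, a network on the records, or the overlap with rules chosen earlier.

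There are exactly two obstructions. The first is that a partial rule may need many more conditions before it becomes interesting. The second is that many random itemsets may usually fit into a common interesting rule, although no fixed rule contains a typical one. We quantify these by a *completion number* $\alpha$ and a *Helly number* $K$, and we set $\kappa=\max(\alpha,K)$.

We make the following contributions.

- We prove a sharp fractional Helly inequality. It compares the probability that $j$ random itemsets fit into some interesting rule with the probability that they fit into the best fixed rule.
- We show that each obstruction encodes an NP-hard problem, whatever the measure is.
- We give one black-box sampler that runs in quasi-polynomial time whenever both numbers are polylogarithmic. It also finds a longest interesting rule.
- We apply the criterion to common measures. For example, the KL quality of [22] can be sampled exactly in polynomial time if the class is drawn together with the rule, but it is hard if the class is fixed in advance.

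Section 2 reviews earlier work. Section 3 states the problem and the dichotomy. Section 4 proves the inequality, Section 5 the lower bound, and Section 6 the upper bound. Section 7 treats concrete measures, and Section 8 concludes.

## 2 Related work

**Output-space sampling.** Random walks on the pattern lattice [1] apply to many measures but have no general mixing guarantee. The two-step procedures of Boley et al. [5, 6] are exact for products of class-wise supports and their complements. Later work extends this approach to other pattern languages and to syntactic constraints; see [3]. Flexics [10] accepts arbitrary black-box measures of bounded range, as we do, but it calls a constraint solver that may take exponential time. We determine when such a solver can be avoided.

**Hardness results.** Boley and Grosskreutz [4] prove that frequent itemsets are hard to count approximately. Zhang and Gionis [22] transfer this result to accurate rules. Each result concerns one measure. Classifications for approximate counting, such as [9], treat many constraints of fixed arity. Our problem has one arbitrary function of unbounded arity, applied to conjunctions. We know of no earlier classification in this setting.

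**Counting and cuts.** Several classical algorithms handle particular measures. Examples are DNF counting [15], counting the nonzeros of sparse polynomials [16], network unreliability [14, 8], and minimum label cut [11]. For graphs and hypergraphs, unreliability is within a polynomial factor of the failure probability of one minimum cut [14, 8]. Lemma 2 is an abstract counterpart of that fact, with a quasi-polynomial factor.

**Techniques.** Fractional Helly theorems originate in [17], and [2] studies them for abstract set systems. Our Helly number is a variant in which both fractions are fixed at $1/2$. The proof of Lemma 2 uses the pinning idea of [19, 20], which we iterate over scales. Guessing a few influential elements, as in Lemma 8, is borrowed from the container method, in particular [7]. Duplicating items to reduce optimization to sampling follows [13]. The passage from rough counting to sampling is due to Sinclair and Jerrum [21].

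## 3 Problem formulation

A database has $n$ records $x_1,\dots,x_n\subseteq[d]$ over $d\ge2$ items. A *rule* is an itemset $R\subseteq[d]$, and its *cover* is $\{i:R\subseteq x_i\}$. We return to rule heads in Section 7.

A *measure* $q$ is a polynomial-time computable function of a set $S\subseteq[n]$ and of side information $\xi$, where $|\xi|\ge n$. The side information describes the records, for instance their labels, and does not refer to the items. The values of $q$ lie in $\{0\}\cup[1,\rho]$, where $\rho\le|\xi|^{O(1)}$. We write $q(R)$ for the value on the cover of $R$.

A rule is *interesting* if $q(R)>0$, and we assume that such a rule exists. An instance has *size* $N=\max(|\xi|,d)$.

**Problem 1 (Rule sampling).** Given an instance and $\epsilon>0$, output a rule whose distribution is within total variation distance $\epsilon$ of the distribution proportional to $q$.

A rule is *viable* if it is contained in an interesting rule. The viable rules form a down-closed family $\mathcal V$.

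**Completion number.** This is the least $\alpha$ such that every viable rule can be made interesting by adding at most $\alpha$ items.

**Helly number.** Let $\mathcal V$ be any nonempty down-closed family on a finite set. For independent draws $X_1,X_2,\dots$ from a distribution $\nu$ on subsets of the ground set, put
$$u_j(\nu)=\Pr[X_1\cup\dots\cup X_j\in\mathcal V],\qquad p(\nu)=\max_{R\in\mathcal V}\Pr[X_1\subseteq R].$$
The *Helly number* $K$ is the least $k\ge1$ such that, for every $\nu$,
$$u_k(\nu)\ge\tfrac12\quad\Longrightarrow\quad p(\nu)\ge\tfrac12 .$$

We use three simple facts.

- **(F1)** We have $u_{i+j}\le u_iu_j$. In particular, the implication holds for all $k\ge K$.
- **(F2)** If $\mathcal V$ has $M$ maximal members, then $u_k\le Mp(\nu)^k$, so $K\le\lceil\log_2M\rceil+1$. In particular, $K\le d+1$.
- **(F3)** Let $I\in\mathcal V$, and let $U$ be disjoint from $I$. The *restriction* $\{R\subseteq U:I\cup R\in\mathcal V\}$ has Helly number at most $K$. To see this, replace each draw $X$ by $I\cup X$.

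**The dichotomy.** Let $\kappa_q(N)$ be the largest value of $\max(\alpha,K)$ over instances of size at most $N$. Our lower bound uses the following weak form of the non-uniform exponential-time hypothesis.

**Hypothesis H.** There is an $\eta>0$ such that, for all large $t$, no circuit of size $2^{t^\eta}$ decides 3SAT on formulas of length $t$.

**Theorem 1.** *Let $q$ be a measure.*

1. *If $\kappa_q(N)\le(\log N)^{O(1)}$, then Problem 1 can be solved in time quasi-polynomial in $N$ and polynomial in $\log(1/\epsilon)$.*
2. *Otherwise, under Hypothesis H, Problem 1 has no quasi-polynomial algorithm, even for $\epsilon=1/4$.*

The two parts follow from the quantitative Theorems 9 and 6, respectively.

## 4 A sharp fractional Helly inequality

Trivially, $u_j(\nu)\ge p(\nu)^j$. Applying the definition of $K$ directly gives an upper bound that loses a factor of about $K$ in the exponent. We show that the exponent is in fact exact.

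**Lemma 2.** *Let $\mathcal V$ have Helly number at most $K$. Let $p\in(0,1]$ satisfy $p\ge p(\nu)$, let $j\ge1$, and put $L=1+\ln(j/p)$. Then*
$$u_j(\nu)\le p^j\exp(400K^2L^3).$$

*Proof.* **Step 1: amplification.** We claim that, for every distribution $\mu$ and every $k\ge1$,
$$1-p(\mu)\le\frac{2K}{k}\Big(1+2\ln\frac1{u_k(\mu)}\Big).\tag{1}$$
Let $\varepsilon=1-p(\mu)>0$ and $b=\lceil1/\varepsilon\rceil\le2/\varepsilon$. A union of $b$ draws lies in a fixed member of $\mathcal V$ with probability at most $(1-\varepsilon)^b<1/2$. Hence $u_{Kb}(\mu)<1/2$. By (F1), $\log_2(1/u_k(\mu))\ge k\varepsilon/(2K)-1$, which gives (1).

**Step 2: conditioning.** Assume $u_j(\nu)>0$, and condition $X_1,\dots,X_j$ on their union being in $\mathcal V$. The conditioned sequence is exchangeable. For $0\le i<j$, let $Z=(X_1,\dots,X_i)$, and let $\nu_Z$ be the law of $X_{i+1}$ given $Z$. Define
$$\gamma_i=\ln(1/p)-\mathbb E\,\mathrm{KL}(\nu_Z\,\|\,\nu).$$
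The chain rule gives
$$\sum_{i<j}\gamma_i=\ln\big(u_j(\nu)/p^j\big).$$
Up to an additive constant independent of $i$, the number $\gamma_i$ is the conditional entropy of $X_{i+1}$ given $Z$. So $\gamma_i$ is non-increasing in $i$. Also, $\gamma_i\le\ln(1/p)$.

Let $i+k\le j$, and let $P_Z$ be the law of $(X_{i+1},\dots,X_{i+k})$ given $Z$. All its marginals equal $\nu_Z$, and it is supported on tuples whose union is in $\mathcal V$. Therefore
$$\mathbb E\ln\frac1{u_k(\nu_Z)}\le\mathbb E\,\mathrm{KL}(P_Z\,\|\,\nu_Z^{\otimes k})=\sum_{s<k}(\gamma_i-\gamma_{i+s})\le k(\gamma_i-\gamma_{i+k-1}).$$
Put $\varepsilon_Z=1-p(\nu_Z)$. By (1),
$$\mathbb E\,\varepsilon_Z\le 2K/k+4K(\gamma_i-\gamma_{i+k-1}).$$

Let $R$ attain $p(\nu_Z)$. The event $X\subseteq R$ has probability $1-\varepsilon_Z$ under $\nu_Z$ and at most $p$ under $\nu$. Data processing gives
$$\mathrm{KL}(\nu_Z\,\|\,\nu)\ge(1-\varepsilon_Z)\ln(1/p)-\mathrm{Ent}(\varepsilon_Z),$$
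where $\mathrm{Ent}$ is the binary entropy in nats. By Gibbs' inequality, $\mathrm{Ent}(\varepsilon)\le\varepsilon\ln j+\ln(1+1/j)$. Thus $\gamma_i\le L\,\mathbb E\,\varepsilon_Z+1/j$. With $A=4KL$, we obtain
$$\gamma_i\le A/k+A(\gamma_i-\gamma_{i+k-1}).\tag{2}$$

**Step 3: summing over scales.** Fix $\theta>0$ and take $k=\lceil2A/\theta\rceil$. The indices with $\gamma_i\in(\theta,2\theta]$ form an interval. If both $i$ and $i+k-1$ belong to it, then (2) gives $\gamma_i-\gamma_{i+k-1}>\theta/(2A)$. This cannot happen $\lceil2A\rceil$ times in succession. So the interval has at most $\lceil2A\rceil(k-1)\le6A^2/\theta$ indices, and it contributes at most $12A^2$ to $\sum_i\gamma_i$.

At most $2L$ of the scales $\theta=1/j,2/j,4/j,\dots$ lie below $\ln(1/p)$. The indices with $\gamma_i\le1/j$ contribute at most $1$. Hence $\sum_i\gamma_i\le24A^2L+1\le400K^2L^3$. ∎

## 5 Hardness

Both reductions start from an instance in which one of the two parameters is large. They keep its records and side information, and they form new items as conjunctions of old ones. The measure is thus unchanged.

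We say that an instance *encodes* a problem if there is an advice string of length $N^{O(1)}$ with the following property. Given the advice and an input to the problem, one can build such a database in time $N^{O(1)}$. From one rule of that database, sampled with error $1/4$, one can then compute a solution in polynomial time with probability at least $2/3$.

**Proposition 3.** *If $\alpha$ is sufficiently large and $\alpha\ge(\log_2\rho)^5$, then the instance encodes maximum independent set on graphs with at most $\alpha^{1/5}$ vertices.*

*Proof.* Choose a viable rule $R_0$ whose smallest completion is $\{e_1,\dots,e_\alpha\}$. Then $R_0\cup\{e_i:i\in J\}$ is interesting if and only if $J=[\alpha]$.

Let $G$ have $v\le\alpha^{1/5}$ vertices and at least one edge. Replace each vertex by $s=v+\lceil\log_2\rho\rceil+6$ copies, and each edge by a complete bipartite graph. The resulting graph $G'$ has at most $\alpha$ edges. Map $[\alpha]$ onto these edges. For each vertex of $G'$, create one item: the conjunction of $R_0$ and all $e_i$ whose edge meets that vertex. Discard the old items.

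A nonempty rule is now interesting exactly when it is a vertex cover of $G'$. Its complement projects to an independent set $I$ of $G$, and each $I$ arises from $(2^s-1)^{|I|}$ rules. Let $a$ be the independence number of $G$. The rules that give a maximum independent set have total weight at least $(2^s-1)^a$. All others, including the empty rule, have total weight at most $\rho2^{v+1}(2^s-1)^{a-1}$. The ratio is at most $1/16$, so the failure probability is at most $1/16+1/4<1/3$. ∎

A large Helly number does not hand us an exact gadget of this kind. We instead construct an objective that is nearly symmetric and whose maximizer is far from symmetric. Permuting the maximizer then gives exponentially many near-optimal rules.

Suppose that a list of itemsets is divided into $\ell$ groups. Let $a_t(R)$ be the number of itemsets in group $t$ that are contained in $R$, and let $a(R)=(a_1(R),\dots,a_\ell(R))$.

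**Lemma 4.** *Let the Helly number $K$ be sufficiently large. Put $\lambda=\lceil K^{1/1000}\rceil$ and $\ell=2\lambda^5$. There are an integer $r=O(1)$ and a list of at most $K^6$ itemsets in $\ell$ groups with the following properties. Put $V=\max_{R\in\mathcal V}\|a(R)\|_r$ and $y_t(R)=(a_t(R)/V)^r$.*

1. *Every interesting rule satisfies $\sum_ty_t(R)\le1$.*
2. *There is a probability vector $y^*\in\mathbb R^\ell$ that has $\lambda$ entries at least $1/(2\ell)$ and $\lambda$ entries at most $1/(4\ell)$.*
3. *Every permutation of $y^*$ is within $\ell_1$-distance $K^{-1/14}$ of $y(R)$ for some interesting rule $R$.*

*Proof.* Property 1 holds by the definition of $V$. Asymptotic notation below refers to $K\to\infty$.

**Step 1: a function that saturates.** By the minimality of $K$, some $\nu_0$ has $u_{K-1}(\nu_0)\ge1/2$ and $p(\nu_0)<1/2$. Let $\nu$ be the law of a union of $\lceil7\log_2K\rceil$ draws from $\nu_0$. Then $p(\nu)\le K^{-7}$, and $u_k(\nu)\ge1/2$ for $k=\lceil K^{2/3}\rceil$.

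Among $m$ independent draws from $\nu$, consider the largest number that lie in a single interesting rule. Let $\varphi(m)$ be its expectation. The function $\varphi$ is non-decreasing, $\varphi(m)\le m$, and $\varphi(k)\ge k/2$.

Let $m\le K^6$ and $j=K^3$. By Lemma 2, the probability that some $j$ of the draws have a viable union is at most
$$K^{6j}K^{-7j}\exp(O(K^2\log^3K))\le K^{-6}.$$
Hence $\varphi(m)\le2K^3$ for all $m\le K^6$.

**Step 2: choosing the norm.** For $3\le r\le10003$, let $G_r(m)=\varphi(m)\,m^{1/r-1}$. Let $m_r$ maximize $G_r$ over the integers $1\le m\le K^6$. We have $G_r(m_r)\ge k^{1/r}/2\ge1$. Together with $\varphi(m)\le\min(m,2K^3)$, this gives
$$K^{1/2}\le m_r\le K^5.$$

Since $G_{r+1}(m)=G_r(m)\,m^{-1/(r(r+1))}$, the sequence $m_r$ is non-increasing. As $\lambda^{5000}\ge K^5$, some $r\in[4,10002]$ satisfies $m_{r-1}\le\lambda m_{r+1}$. Fix this $r$, and put $m_*=m_{r+1}$ and $\Gamma=G_r(m_r)$. The inequalities $G_{r\pm1}(m)\le G_{r\pm1}(m_{r\pm1})$ and $G_r(m_{r\pm1})\le\Gamma$ give, for all $m\le K^6$,
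$$\Big(\frac{G_r(m)}{\Gamma}\Big)^r\le\min\Big\{\Big(\frac m{m_*}\Big)^{1/(r+1)},\ \Big(\frac{\lambda m_*}m\Big)^{1/(r-1)}\Big\}.\tag{3}$$

**Step 3: choosing the list.** Let each group consist of $s=\lfloor m_*/\lambda^2\rfloor$ independent draws from $\nu$. Then $s\ge K^{1/3}$ and $\ell s\le K^6$. With $R$ ranging over interesting rules, consider the random variables
$$\max_R\sum_{t\in J}a_t(R)\quad(J\subseteq[\ell]),\qquad\min_R\|x-a(R)\|_1\quad(x\in\{0,\dots,s\}^\ell).$$
Changing one draw changes each of them by at most $1$. Put $\Delta=\ell\sqrt s\ln K$. By McDiarmid's inequality [18], each deviates from its mean by more than $\Delta/2$ with probability at most
$$2\exp\big(-\Delta^2/(2\ell s)\big)=2\exp(-\tfrac12\ell\ln^2K).$$
There are only $\exp(O(\ell\ln K))$ variables, so we can fix a list for which no such deviation occurs.

The mean of the second variable is invariant under permutations of $x$. The list therefore has two properties.

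- **(a)** For every $J$, the maximum of $\sum_{t\in J}a_t(R)$ is within $\Delta$ of $\varphi(|J|s)$.
- **(b)** For every interesting $R$, every permutation of $a(R)$ is within $\ell_1$-distance $\Delta$ of $a(R')$ for some interesting $R'$.

**Step 4: the shape of the maximizer.** Put $\Lambda=\Gamma s^{1-1/r}\ge s^{3/4}$. Then
$$\Delta/\Lambda\le\ell s^{-1/4}\ln K\le K^{-1/13}=o(1/\ell).$$

Take $j=\lceil m_r/s\rceil$, so that $\lambda^2\le j\le\ell$. We have $\varphi(js)\ge\varphi(m_r)\ge\Lambda(j-1)^{1-1/r}$. By (a) and Hölder's inequality,
$$V\ge(\varphi(js)-\Delta)\,j^{1/r-1}\ge(1-o(1))\Lambda.$$

Let $R^*$ be an interesting rule that attains $V$, and let $y_1^*\ge\dots\ge y^*_\ell$ be the sorted entries of $y(R^*)$. They sum to $1$. For any $j$, property (a) bounds the $j$-th largest entry of $a(R^*)$ by
$$\varphi(js)/j+\Delta=\Lambda\,j^{-1/r}\,G_r(js)/\Gamma+\Delta.$$
Since $r$ is bounded, it follows that
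$$y_j^*\le O\Big(\frac1j\Big(\frac{G_r(js)}\Gamma\Big)^r\Big)+o(1/\ell).$$

For $j\le\lambda$ we have $js\le m_*/\lambda$. The first bound in (3) then gives
$$\sum_{j\le\lambda}y_j^*\le O(\lambda^{-1/(r+1)}\ln\lambda)+o(1)=o(1).$$
The remaining entries sum to $1-o(1)$, so $y^*_\lambda\ge1/(2\ell)$.

For $j=\ell/2$ we have $js\ge\lambda^2m_*$. The second bound in (3) gives $y^*_{\ell/2}=o(1/\ell)$. This proves Property 2.

Finally, the map $x\mapsto(x/V)^r$ is $(r/V)$-Lipschitz on $[0,V]$, and $r\Delta/V\le K^{-1/14}$. So (b) gives Property 3. ∎

**Proposition 5.** *If $K$ is sufficiently large, then the instance encodes maximum cut on graphs with at most $K^{1/1000}$ vertices.*

*Proof.* The advice contains the instance and the objects of Lemma 4. Let the graph have vertex set $[v]$, edge set $E$, and maximum cut size $\mathrm{opt}$.

**A polynomial objective.** Reorder $y^*$ so that $\tau_i=y^*_{2i-1}-y^*_{2i}\ge1/(4\ell)$ for all $i\le v$. For $y\in\mathbb R^\ell_{\ge0}$, put $\sigma=\sum_ty_t$ and $z_i=(y_{2i-1}-y_{2i})/\tau_i$. Define
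$$F(y)=\ell^6\sigma^4+\sigma^2\sum_{ij\in E}\frac{(z_i-z_j)^2}4-(v+v^3)\sum_{i=1}^v(z_i^2-\sigma^2)^2.$$
This is a homogeneous quartic in $y$. The absolute coefficients of its last two terms sum to $O(v^4\ell^4)\le\ell^6$. Every quartic monomial occurs in $\sigma^4$, so all coefficients of $F$ are nonnegative.

Let $\chi_i\in\{\pm1\}$ be the sign of $z_i$, with ties broken in any fixed way. Let $\mathrm{cut}(y)$ be the size of the cut $\chi$.

Suppose first that $\sigma=1$. Put $\delta_i=|z_i-\chi_i|$, and note that $\delta_i\le|z_i^2-1|$. For each edge,
$$(z_i-z_j)^2/4\le\mathbf 1[\chi_i\ne\chi_j]+\delta_i+\delta_j+\delta_i^2+\delta_j^2.$$
Therefore
$$F(y)\le\ell^6+\mathrm{cut}(y)+\sum_i(v\delta_i-v^3\delta_i^2)\le\ell^6+\mathrm{cut}(y)+\tfrac14.\tag{4}$$
By homogeneity, the final bound also holds when $\sigma\le1$. By Property 1, it holds at $y(R)$ for every interesting $R$.

Swapping entries of $y^*$ within the pairs produces any $z\in\{\pm1\}^v$, with $\sigma=1$. So some permutation of $y^*$ has $F=\ell^6+\mathrm{opt}$. On $[0,1]^\ell$, the function $F$ is $8\ell^{10}$-Lipschitz in the $\ell_1$-norm, and $8\ell^{10}K^{-1/14}\le1/4$. By Property 3, some interesting rule $R_1$ satisfies
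$$F(y(R_1))\ge\ell^6+\mathrm{opt}-\tfrac14.\tag{5}$$

**The database.** Expanding the counts $a_t$ gives
$$F(y(R))=\sum_{i=1}^Mc_i\,\mathbf 1[W_i\subseteq R].$$
Here $M\le K^{24r}$, each $W_i$ is a union of $4r$ itemsets from the list, and $0\le c_i\le K^{O(1)}$.

Put $Q=2(2d+M+\lceil\log_2\rho\rceil+4)$. Keep the old items, and for each $i$ add $\lfloor Qc_i\rfloor$ new items equal to the conjunction of $W_i$. The new database has polynomial size, because $K\le d+1$.

Each new rule expands to an old rule with the same cover. Let $f(R)$ be the number of new items whose set $W_i$ is contained in $R$. Then
$$QF(y(R))-M\le f(R)\le QF(y(R)).$$
The number of new rules that expand to $R$ lies between $2^{f(R)}$ and $2^{d+f(R)}$.

By (5), the rules that expand to $R_1$ have total weight at least $2^{Q(\ell^6+\mathrm{opt}-1/4)-M}$. By (4), the rules whose expansion gives a suboptimal cut have total weight at most $\rho\,2^{2d+Q(\ell^6+\mathrm{opt}-3/4)}$. The ratio is at most $1/16$. So expanding one sampled rule and reading off $\chi$ gives a maximum cut with probability at least $2/3$. ∎

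**Theorem 6.** *Assume Hypothesis H, and let $q$ be a measure. Suppose that Problem 1 with $\epsilon=1/4$ can be solved in time $T(N)\ge N$, where $T$ is non-decreasing. Then there are constants $c,C>0$ such that*
$$T(N^C)\ge\exp\big(\kappa_q(N)^c\big)$$
*for all large $N$ with $\kappa_q(N)\ge\log^6N$.*

*Proof.* Take an instance that attains $\kappa=\kappa_q(N)$. Since $\log\rho=O(\log N)$, either Proposition 3 or Proposition 5 applies to it. By the standard reductions to independent set and maximum cut, the instance encodes 3SAT on formulas of length $t=\kappa^{\Omega(1)}$.

Repeat the procedure until its error is below $2^{-t}$, and hard-wire the advice and a good choice of random bits. The resulting circuit has size $T(N^C)^{O(1)}$. By Hypothesis H, this size exceeds $2^{t^\eta}$. ∎

If $\kappa_q$ is not polylogarithmic, then it exceeds every fixed power of $\log N$ for infinitely many $N$. In that case $T$ cannot be quasi-polynomial. This proves part 2 of Theorem 1.

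## 6 Algorithm

The algorithm receives upper bounds on $\alpha$ and $K$, which we denote by the same letters. It tests viability by trying all completions of size at most $\alpha$. This takes at most $(d+1)^\alpha$ evaluations of $q$.

We first show that the size of a largest viable rule roughly determines $|\mathcal V|$. We then find such a rule, and finally turn rough counts into samples. Throughout, put
$$w=400K^2\big(1+\ln(21d^3)\big)^3=O(K^2\log^3d).$$

**Lemma 7.** *Let $\mathcal V$ be a down-closed family on $m\le d$ elements, with Helly number at most $K$ and largest member of size $h$. Then $2^h\le|\mathcal V|\le2e^w2^h$. Moreover, if $h\ge1$ and the draws are uniform single elements, then*
$$u_j\le e^w(h/m)^j\qquad\text{for }0\le j\le21d^2.\tag{6}$$

*Proof.* The lower bound and the case $h=0$ are immediate. Inequality (6) is Lemma 2 with $p=h/m\ge1/d$.

Let $J$ be Poisson with mean $m\ln2$. The union of $J$ draws is a uniformly random subset. Hence
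$$2^{-m}|\mathcal V|=\mathbb E\,u_J\le e^w\,\mathbb E(h/m)^J+\Pr[J>2m].$$
The first term equals $e^w2^{h-m}$. The second is at most $e^{-2m}\,\mathbb E\,e^J\le2^{-m}$. ∎

To find a largest member $H$, we maintain a superset $U$ of $H$ and repeatedly remove at least half of $U\setminus H$. Let $m=|U|$, and let $g\ge1$ be a guess for $|U\setminus H|$. Put
$$T=\lceil20wm/g\rceil,\qquad\beta=1-0.9g/m.$$
Let $u_j(I)$ be the probability that $I$, together with $j$ uniform draws from $U$, belongs to $\mathcal V$. Define a potential and, for $I\in\mathcal V$, the *influence* of an element $e$:
$$\Phi(I)=\sum_{j=0}^Tu_j(I)\beta^{-j},\qquad\iota_I(e)=1-\frac{\Phi(I\cup\{e\})}{\Phi(I)}\in[0,1].$$

**Algorithm 1: One attempt to find a largest member**

1. Let $U$ be the ground set.
2. Repeat $\lceil\log_2d\rceil+2$ times:
   1. Set $m=|U|$ and pick $g$ uniformly from $\{0,\dots,m\}$. If $g=0$, go to Step 3.
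   2. Pick $t$ uniformly from $\{0,\dots,T-1\}$. Let $I$ consist of $t$ uniform draws from $U$.
   3. Add to $I$ a set chosen uniformly among the subsets of $U$ of size at most $7w$. If $I\notin\mathcal V$, return $\emptyset$.
   4. By sampling, estimate $\Phi(I)$ and all $\Phi(I\cup\{e\})$ within $1/100$.
   5. Remove from $U$ every element whose estimated influence exceeds $3/8$.
3. Return $U$ if $U\in\mathcal V$, and $\emptyset$ otherwise.

**Lemma 8.** *Let $\mathcal V$ be a down-closed family on at most $d$ elements, with Helly number at most $K$. A largest member can be found with probability $1-\delta$ using $\exp(O(K^2\log^5d))\log(2/\delta)$ time and membership tests.*

*Proof.* If $w>d$, use exhaustive search. Otherwise $T+1\le21d^2\le e^w$. Fix a largest member $H$, which we may assume is nonempty. Consider a round of Algorithm 1 in which $H\subseteq U$ and the guess $g=|U\setminus H|\ge1$ is correct.

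**The total influence is large.** By (F3) and (6), we have $u_j(I)\le e^w(1-g/m)^j$ for $j\le T+1$. Also, $(1-g/m)/\beta\le e^{-0.1g/m}$. So every $I\subseteq H$ satisfies
$$1\le\Phi(I)\le e^{2w},\qquad u_{T+1}(I)\le\beta^{T+1}.$$
Shifting the index of summation gives
$$\frac1m\sum_{e\in U}\Phi(I\cup\{e\})=\beta\big(\Phi(I)-1+u_{T+1}(I)\beta^{-T-1}\big)\le\beta\,\Phi(I).$$
Equivalently,
$$\sum_{e\in U}\iota_I(e)\ge0.9g.\tag{7}$$

**Influential elements of $H$ can be guessed.** For $I\subseteq H$, define
$$\Psi(I)=\min_{B\subseteq H}(4/3)^{|B|}\,\Phi(I\cup B).$$
Fix a minimizer $B$, and write $I^+=I\cup B$. Since $1\le\Psi(I)\le e^{2w}$, we have $|B|\le7w$. By minimality, every element of $H$ has influence at most $1/4$ at $I^+$.

Call $I$ *good* if at least $g/2$ elements have influence at least $1/2$ at $I^+$. If $I$ is not good, then the total influence of $U\setminus H$ at $I^+$ is at most $3g/4$. By (7), the total influence of $H$ is then at least $0.15g$. Keeping the same $B$, we get, for a uniform element $e\in H$,
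$$\mathbb E\,\Psi(I\cup\{e\})\le(1-0.15g/m)\,\Psi(I).$$

Let $I_t$ consist of the first $t$ terms of a sequence of uniform draws from $H$. We iterate the last inequality and use $\Psi\ge1$. The probability that none of $I_0,\dots,I_{T-1}$ is good is then at most
$$e^{2w}e^{-0.15gT/m}\le e^{-w}\le1/2.$$

**Success probability.** All draws in Step 2.2 land in $H$ with probability at least $(1-g/m)^T\ge d^{-42w}$. Here we used $T\le21wm/g$, and $(1-x)^{1/x}\ge m^{-2}$ for $0<x\le1-1/m$. So Step 2.2 produces a good set with probability at least $d^{-42w}/(2T)$. Step 2.3 then picks the corresponding $B$ with probability at least $(d+1)^{-7w}$.

Since $\beta\ge10^{-g/m}$, we have $\beta^{-T}\le10^{21w}$. By Hoeffding's inequality, $e^{O(w)}$ membership tests make all estimates in Step 2.4 accurate with probability at least $1/2$. As $\Phi(I)\ge1$, every estimated influence then has error less than $1/8$. Step 2.5 therefore keeps all of $H$ and removes at least half of $U\setminus H$.

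Including the guess of $g$, a round succeeds with probability $d^{-O(w)}$. So one attempt returns $H$ with probability at least $\exp(-O(w\log^2d))$. Repeat the attempt and keep the largest output. ∎

**Theorem 9.** *Problem 1 can be solved, with black-box access to $q$, using*
$$\rho\cdot\exp\big(O(\alpha\log d+K^2\log^5d)\big)\cdot\mathrm{poly}\big(n,\log(\rho/\epsilon)\big)$$
*time and evaluations of $q$.*

*Proof.* We use the tree walk of Sinclair and Jerrum [21]. The nodes are the pairs $(i,I)$ with $0\le i\le d$ and $I\subseteq[i]$ viable. The parent of $(i,I)$ is $(i-1,I\setminus\{i\})$. The leaves are the viable rules.

The leaves below a node $x=(i,I)$ correspond to the restriction of $\mathcal V$ given by $I$ and $\{i+1,\dots,d\}$. Let $n(x)$ be their number, and let $h(x)$ be the size of a largest member of this restriction. Give the edge above $x$ the weight $2^{h(x)}$, which Lemma 8 computes. With $W=2e^w$, Lemma 7 gives
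$$2^{h(x)}\le n(x)\le W2^{h(x)}.$$

Consider the lazy random walk on this weighted tree. Its stationary distribution is proportional to weighted degree. Each leaf has degree $1$, and the total degree is at most $2d|\mathcal V|$. So the leaves are equally likely, and their total probability is at least $1/(2d)$.

The subtree of a non-root node $x$ has total degree at most $2d\,n(x)\le2dW2^{h(x)}$. Any set of nodes that omits the root is covered by the subtrees of those members whose parents lie outside the set. Its boundary weight is therefore at least $1/(2dW)$ times its total degree. Applying this to a set or its complement shows that the lazy walk has conductance at least $1/(4dW)$.

A lazy reversible chain with conductance $\phi$ and least stationary probability $\pi_{\min}$ is within distance $\epsilon'$ of stationarity after $O(\phi^{-2}\log(1/(\pi_{\min}\epsilon')))$ steps [21]. Here this is $O(d^2W^2(d+\log(1/\epsilon')))$ steps.

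Run the walk for that long. If it ends at a leaf $R$, accept with probability $q(R)/\rho$. If no rule is accepted, start again. Under the stationary distribution, an accepted rule has exactly the required law.

Every viable rule is an interesting rule with at most $\alpha$ items deleted. So at least a $(d+1)^{-\alpha}$ fraction of the viable rules are interesting, and a trial accepts with probability at least $1/(2d\rho(d+1)^\alpha)$. Stop after $O(d\rho(d+1)^\alpha\log(3/\epsilon))$ trials. Choose $\epsilon'$, and the failure probability in Lemma 8, so that all errors sum to at most $\epsilon$. ∎

This proves part 1 of Theorem 1. A largest viable rule is interesting, so Lemma 8 also finds a longest interesting rule.

## 7 Examples

**Measures with an algebraic zero set.** Many statistics vanish exactly when a polynomial identity holds. These are always on the easy side.

**Proposition 10.** *Let $P$ be a multilinear polynomial in $n$ variables with $M$ monomials and coefficients in an abelian group. Suppose that $q(S)>0$ if and only if $P(\mathbf 1_S)\ne0$. Then $\alpha\le\log_2M$ and $K\le\lceil\log_2M\rceil+1$.*

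*Proof.* On the cover of $R$, each monomial equals $\mathbf 1[R\subseteq x]$ for some itemset $x$. Merge equal itemsets and drop zero coefficients. Every interesting rule lies in a remaining itemset, and every maximal remaining itemset is interesting. So (F2) gives the bound on $K$.

Take $R_0,e_1,\dots,e_\alpha$ as in Proposition 3, and let $t_i$ indicate that $e_i$ is absent. On the rules between $R_0$ and its completion, $P$ is a sum of at most $M$ monomials in $t$. It is also a nonzero multiple of $\prod_i(1-t_i)$, which has $2^\alpha$ monomials. Multilinear representations are unique, so $2^\alpha\le M$. ∎

**Two-sided discriminative measures.** Information gain, $\chi^2$, and absolute weighted relative accuracy have polynomial range after scaling. They vanish exactly when the vector $P(S)=(n|S\cap Y|-|Y||S|)_Y$ does, where $Y$ ranges over the classes.

The same holds for the quality of [22], summed over rule heads. For head $Y$, that quality is zero unless $Y$ is over-represented in the cover $S$. In that case it is $\sqrt{|S\cap Y|}$ times the KL divergence of the class distribution on $S$ from the overall one.

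These measures thus have $\kappa=O(\log n)$. They even have an exact sampler with polynomial expected time, if evaluating $q$ counts as one step. The function $\|P\|^2$ is a linear combination of at most $n^2$ indicators $\mathbf 1[R\subseteq x]$. Its sum over all rules with a prescribed intersection with $[i]$ can therefore be computed exactly. Draw $R$ item by item in proportion to $\|P\|^2$, and accept with probability $q(R)/(\rho\|P\|^2)\ge1/(4n^4\rho)$. If a head is needed, draw it in proportion to its share of $q(R)$.

**One-sided measures.** Now fix the head to be the positive class, and take two classes of size $n/2$. Let item $e_0$ exclude all positive records but one, and let item $e_i$ exclude only the $i$-th negative record. The rule $\{e_0\}$ has accuracy above $1/2$ only after all the $e_i$ are added. So $\alpha\ge n/2$, both for the quality of [22] with a fixed head and for any accuracy threshold above $1/2$.

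**Minimum support.** Let a rule be interesting if it covers at least $\sigma\le n/2$ records. Then $\alpha=0$, and (F2) gives $K\le\sigma\log_2n+2$.

For a lower bound, take $n$ items that each exclude a different record. Let a draw contain each item independently with probability $1/\sigma$. Then $p(\nu)\le(1-1/\sigma)^\sigma<1/2$. By Markov's inequality, $\lfloor\sigma/4\rfloor$ draws have a viable union with probability at least $1/2$. Hence $K>\sigma/4$, and the easy side consists exactly of the polylogarithmic thresholds.

**A quasi-polynomial measure.** Let the records be the pairs from a set of $v$ vertices. Call a rule interesting if the pairs outside its cover form a disconnected graph. Each item then acts as an edge label. There may be exponentially many maximal rules, so (F2) does not help.

Nevertheless, $\alpha=0$ and $K\le\lceil3\log_2v\rceil$. Indeed, if $p(\nu)<1/2$, then a draw crosses any given cut with probability greater than $1/2$. So each draw reduces the expected number of components to at most $3/4$ of its value, until the graph is connected.

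A longest interesting rule is the complement of a minimum label cut. Lemma 8 thus recovers the quasi-polynomial solvability of that problem [11], with a worse exponent. A sampler also finds such a cut once every item is replaced by $d+6$ copies. Jaffke et al. [12] show that, under the exponential-time hypothesis, the problem has no algorithm with running time $(vd)^{o(\log v/(\log\log v)^2)}$. Under the randomized form of that hypothesis, part 1 of Theorem 1 therefore cannot be improved to polynomial time.

## 8 Conclusion

We have classified rule sampling for all measures of polynomial range that depend on the cover. Two combinatorial numbers determine the complexity, up to a polynomial in the exponent and quasi-polynomial factors. Under Hypothesis H, whenever any algorithm samples a measure in quasi-polynomial time, the black-box algorithm of Theorem 9 does so too.

We have not optimized the exponents, and the general sampler is not intended for practical use. It remains open to characterize the measures that can be sampled in polynomial time, and to treat measures of exponential range.
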